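# The Cost of Long Experiments: Sharp energy bounds for targeted exploration with least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input energy is needed to guarantee, before the experiment, that regularized least squares identifies a linear system to a prescribed accuracy. The system is stable and controllable, the input is open-loop, and the guarantee must hold for every conditionally sub-Gaussian disturbance with proxy variance $\sigma_w^2$. Let $T$ be the experiment length and $1/d$ the admissible squared error. For large $d$ and $T/d$, the minimal energy is of order $\sigma_w^2d$, $\sigma_w^2d\log\log(T/d)$ or $\sigma_w^2d\log(T/d)$, according to whether the characteristic polynomial is irreducible over the reals, is reducible with simple roots, or has a repeated root. As $T/d\to\infty$, the best coefficient of the logarithm in an excitation condition valid for all such systems with $n\ge2$ states is $\frac14\lfloor n^2/4\rfloor$. The growing lower bounds come from explicit bounded disturbances and apply to every open-loop input.

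## I. Introduction

Targeted exploration seeks the cheapest input that is certain, with high probability, to deliver a model of prescribed accuracy. Venkatasubramanian, Köhler and Allgöwer [1] give such a design for regularized least squares and a finite experiment length $T$. They assume only that the disturbance is conditionally sub-Gaussian, so its conditional covariance may be singular and may depend on the past. Their sufficient condition contains a spectral bound on the disturbance, which makes the energy grow linearly in $T$. It also contains a log-determinant from the self-normalized bound of [2], which contributes a factor $\log T$. This raises the question of whether a longer experiment can really need more energy to reach the same accuracy.

Existing results do not settle this question. Sharp analyses of least squares [3], [4] and of input design [5], [6] assume independent disturbances with nonsingular covariance, which excite every state direction themselves. In regression with adaptively chosen covariates, a logarithmic loss has been known since the example of Lai and Wei [7], and lower bounds for self-normalized errors are given in [8]–[11]. Those constructions choose the covariates directly. In [1], the input is fixed in advance, the covariates obey stable dynamics, and the only remaining freedom is a zero-mean disturbance.

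In this paper, we find the order of the minimal energy for the estimator and disturbance class of [1], for every compact prior set of stable controllable systems. We allow all deterministic inputs and consider experiments that are long relative to the accuracy level $d$. If the prior set contains a state matrix with a repeated eigenvalue, a factor $\log(T/d)$ is necessary and sufficient. The example in [1] is of this kind. Otherwise the factor is $\log\log(T/d)$, unless all systems in the set are scalar or planar with non-real poles, in which case it is constant. We also determine the best coefficient of the logarithm that holds for all systems of a given state dimension. Thus the linear term in [1] can be removed, whereas the logarithm cannot.

*Outline:* Section II defines the minimal energy, and Section III decomposes the estimation error. Sections IV and V give upper and lower bounds on this error. Section VI combines them into the main theorems, and Section VII applies these to the example of [1].

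*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\mathsf H$ for the conjugate transpose. Along a sequence of experiments, $X=O_P(a)$ means that $\|X\|/a$ is bounded in probability, and $X=o_P(a)$ means that it tends to zero in probability. The scale $a$ may be random. We set

$$c_n=\tfrac14\lfloor n^2/4\rfloor,\qquad \ell(s)=\log\log(s+e^e).$$

## II. Problem Statement

We study the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\tag{1}$$

with measured state $x_k\in\mathbb R^n$, deterministic input $u_k\in\mathbb R^{n_u}$ and unknown parameter $\theta=[A,B]$.

**Assumption 1.** The disturbance is adapted to a filtration $\{\mathcal F_k\}$ and satisfies
$$\mathbb E[\exp(v^\top w_k)\mid\mathcal F_{k-1}]\le\exp(\sigma_w^2\|v\|^2/2)\quad\text{for all }v\in\mathbb R^n.$$

We call such disturbances *admissible*. They have conditional mean zero and conditional covariance at most $\sigma_w^2I$.

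**Assumption 2.** The parameter lies in a known nonempty compact set $\Theta_0$. For every $[A,B]\in\Theta_0$, the matrix $A$ is Schur stable and $(A,B)$ is controllable.

Both assumptions are in force throughout. With $\phi_k=[x_k^\top,u_k^\top]^\top$, $\Phi=[\phi_0,\dots,\phi_{T-1}]$ and a fixed $\lambda>0$, the estimator of [1] and its error are

$$\hat\theta_T=\Big(\sum_{k<T}x_{k+1}\phi_k^\top\Big)(\Phi\Phi^\top+\lambda I)^{-1},\qquad \Delta=\hat\theta_T-\theta.\tag{2}$$

*Exploration goal:* Fix $\delta\in(0,1)$ and $D\succ0$, and let $D_{\rm des}=dD$ with $d\ge1$. In matrix form, the goal of [1] is

$$\operatorname{tr}(\Delta D_{\rm des}\Delta^\top)\le1.\tag{3}$$

An input is *feasible* if (3) holds with probability at least $1-\delta$ for every $\theta\in\Theta_0$ and every admissible disturbance. The *minimal energy* $E^\star(T,d)$ is the infimum of $\sum_{k<T}\|u_k\|^2$ over feasible inputs.

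**Definition 1.** The type of $A$ and its rate function $\psi$ are as follows.

| Type | Characteristic polynomial of $A$ | $\psi(s)$ |
|---|---|---|
| I | irreducible over $\mathbb R$ | $1$ |
| II | reducible over $\mathbb R$, all roots simple | $\log\log s$ |
| III | has a repeated root in $\mathbb C$ | $\log s$ |

The type of $\Theta_0$ is the highest type among its members.

## III. Preliminaries: Self-normalized bounds and error decomposition

Dividing all signals by $\sigma_w$ and $\lambda$ by $\sigma_w^2$ leaves $\Delta$ unchanged. We therefore take $\sigma_w=1$ in all lemmas, propositions and proofs.

We work along arbitrary sequences of experiments. The length $T$, an energy level $m\ge1$, the parameter in $\Theta_0$, the input and the disturbance law may all vary along the sequence. We write $\rho=T/m$.

**Lemma 1** ([2, Theorem 1]). Let the vectors $h_k$ be $\mathcal F_{k-1}$-measurable. Let the scalars $\omega_k$ be $\mathcal F_k$-measurable and conditionally sub-Gaussian with mean zero and proxy variance one. Put $P=\sum_{k<T}h_kh_k^\top$. For $\alpha>0$ and $\beta\in(0,1)$, with probability at least $1-\beta$,

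$$\Big\|(\alpha I+P)^{-1/2}\sum_{k<T}h_k\omega_k\Big\|^2\le\log\det(I+P/\alpha)+2\log(1/\beta).$$

For scalar $h_k$, the standard peeling argument gives an iterated logarithm (cf. [10]).

**Lemma 2.** Let $h_k\in\mathbb C$ be $\mathcal F_{k-1}$-measurable, let $v\in\mathbb C^n$ be deterministic with $\|v\|=O(1)$, and put $t=\sum_{k<T}|h_k|^2$. Then

$$\Big|\sum_{k<T}h_kv^\top w_k\Big|^2=O_P\big((t+m)\,\ell(t/m)\big).$$

Next, we separate the response to the input from the response to the disturbance. Let $Z$ be the value of $\Phi$ when $w\equiv0$. Let $\xi_{k+1}=A\xi_k+w_k$ with $\xi_0=0$, and collect $\xi_k$ and $w_k$, $0\le k<T$, as the columns of $\Xi$ and $W$. With $J=[I_n,0]^\top$ we have $\Phi=Z+J\Xi$. Define

$$M=ZZ^\top,\qquad N=\Xi\Xi^\top,\qquad S=W\Xi^\top.\tag{4}$$

The deterministic matrix $M=M(\theta)$ is the *noise-free excitation*. The normal equation of (2) reads

$$\Delta(M+JNJ^\top+\mathcal E_1)=SJ^\top+\mathcal E_2,\tag{5}$$

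where $\mathcal E_1=Z\Xi^\top J^\top+J\Xi Z^\top+\lambda I$ and $\mathcal E_2=WZ^\top-\lambda\theta$.

**Lemma 3.** We have $\sup_k\mathbb E\|\xi_k\|^2=O(1)$ and $N=O_P(T)$. Moreover:

(a) If the input energy is $O(m)$, then $\|M\|=O(m)$ and $\mathcal E_1,\mathcal E_2=O_P(\sqrt m)$.

(b) If $M\succeq mI$ and $m\to\infty$, then

$$\|\Delta M^{1/2}\|_F\le(1+o_P(1))\|\Lambda\|_F+O_P(1),\qquad \Lambda=SJ^\top(M+JNJ^\top)^{-1}M^{1/2}.\tag{6}$$

Lemmas 2 and 3 are proved in Appendix I. Lemma 3 is what removes the linear term: the disturbance may have energy of order $T$, but its projection on the rows of $Z$ is bounded in probability.

## IV. Sufficient excitation for targeted exploration

The first bound holds for every type.

**Proposition 1.** Suppose $M\succeq mI$, $m\to\infty$ and $\rho\to\infty$. Then

$$\|\Delta M^{1/2}\|_F^2\le(c_n+o_P(1))\log\rho.$$

The proof is in Appendix II. The constant reflects a trade-off. Only directions that the disturbance excites strongly contribute $\log\rho$ to the log-determinant, and only the other directions carry a significant error. If there are $r$ directions of the second kind, the coefficient is $r(n-r)/4$.

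With simple eigenvalues, the bound improves.

**Proposition 2.** Suppose $M\succeq mI$, $\|M\|=O(m)$, $m\to\infty$ and $\rho\to\infty$.

(a) If $\Theta_0$ has type I, then $\|\Delta\|^2=O_P(1/m)$.

(b) If $\Theta_0$ has type II and $\log\log\rho=O(m)$, then $\|\Delta\|^2=O_P((\log\log\rho)/m)$.

The proof, in Appendix III, shows that a zero-mean disturbance cannot keep modes with different eigenvalues nearly collinear.

## V. Necessary energy based on worst-case disturbances

We first describe the structure shared by our constructions. We then introduce the process responsible for the logarithm and state the lower bounds.

### A. Structure of the disturbances

Let $\eta_k$ be independent uniform sign vectors generating $\{\mathcal F_k\}$. Each $w_k$ below is $\eta_k$ multiplied by an $\mathcal F_{k-1}$-measurable matrix of norm at most one. Such a disturbance is bounded and conditionally symmetric. It is admissible because $\cosh s\le e^{s^2/2}$.

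The disturbance takes values in the range of a fixed matrix $\Psi$ of full column rank with

$$A\Psi=\Psi\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad\text{so that}\qquad \Xi=\Psi\begin{bmatrix}Y\\V\end{bmatrix}.\tag{7}$$

We denote the columns of $Y$ and $V$ by $y_k$ and $v_k$. In each construction, $YY^\top$ is invertible with probability tending to one. We regress $V$ on $Y$ and define

$$G=VY^\top(YY^\top)^{-1},\qquad R=V-GY,\qquad F=(\Psi^\dagger)^\top[-G,\ I]^\top.\tag{8}$$

Since $F^\top\Xi=R$ and $YR^\top=0$,

$$NF=\Psi\begin{bmatrix}0\\RR^\top\end{bmatrix},\qquad SF=WR^\top.\tag{9}$$

By (5), the error is large if $R$ has little energy but correlates strongly with the disturbance.

### B. A drifting direction

Let $\eta_k\in\{\pm1\}^q$, $1\le r\le q$, $H=[I_r,0]\in\mathbb R^{r\times q}$ and $1\le k_0<T$. Define

$$C_k=-\sum_{k_0\le j<k}\frac1jH\eta_j\eta_{j-1}^\top,\qquad e_k=(C_k-C_T)\eta_k,\qquad \Omega_l=\sum_{0\le k<T-l}e_k\eta_{k+l}^\top.\tag{10}$$

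The gain $C_k$ is $\mathcal F_{k-1}$-measurable, but its distance from its final value is correlated with future signs. This idea comes from the Lai–Wei example [7]. Here it is used in matrix form to steer the conditional covariance of the disturbance.

**Lemma 4.** If $L=\log(T/k_0)\to\infty$, then

(a) $\mathbb E\max_{k\le T}\|C_k\|^2=O(1/k_0)$;

(b) $\sum_{k<T}\|e_k\|^2=rqL+O_P(\sqrt L)$;

(c) $\mathbb E\|\Omega_l-\mathbf 1_{\{l=1\}}qLH\|_F^2=O(L)$, uniformly in $l\ge1$.

The proof is in Appendix IV.

### C. Lower bounds

**Proposition 3.** Fix $\theta\in\Theta_0$ of type II or III, with rate function $\psi$, and let $\rho\to\infty$. There are admissible disturbances with $\|w_k\|\le1$, whose laws depend only on $(A,T,m)$, with the following property. For any inputs of energy at most $m$ and any deterministic sequence $\nu\to0$,

$$\mathbb P\big[\|\Delta\|^2\le\nu\,\psi(\rho)/m\big]\to0.$$

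The proof is in Appendix V. For type III, the disturbance direction drifts through a family of almost invariant subspaces. For type II, it stays in one invariant subspace until an unusually large fluctuation occurs, and then tilts once.

When every subspace is invariant, the construction attains the constant of Proposition 1.

**Proposition 4.** Let $n\ge2$, $\Theta_0=\{[0,I_n]\}$, $D=I$ and $0<c<c_n$. If $d\ge1$ and $T/d$ is sufficiently large, no input of energy at most $ncd\log(T/d)$ is feasible.

The proof is in Appendix VI.

## VI. Minimal energy for targeted exploration

### A. Order of the minimal energy

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\psi$ be the rate function of $\Theta_0$. There are positive constants $c,C,d_0,\rho_0$, depending only on $\Theta_0,D,\delta$ and $\lambda/\sigma_w^2$, such that

$$c\,\sigma_w^2\,d\,\psi(T/d)\le E^\star(T,d)\le C\,\sigma_w^2\,d\,\psi(T/d)\tag{11}$$

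whenever $d\ge d_0$ and $T\ge\rho_0d$. For types II and III, one can take $d_0=1$.

*Proof.* **Part I: Upper bound.** Apply a unit pulse to input channel $i$ at time $(i-1)(n+1)$, for $i=1,\dots,n_u$. Suppose $(a^\top,b^\top)$ annihilates the first $n_u(n+1)$ columns of $Z$. Time zero gives $b_1=0$. Times $1,\dots,n$ and the Cayley–Hamilton theorem show that $a$ annihilates the entire response to the first pulse. Repeating this for each channel gives $b=0$, and controllability gives $a=0$. By compactness, a multiple of this input has energy $O(m)$ and satisfies $M\succeq mI$ on $\Theta_0$.

If the upper bound fails, there is a sequence with $d\ge1$, $T/d\to\infty$ and $E^\star/(d\psi(T/d))\to\infty$. Choose $m$ so that $m/(d\psi(T/d))\to\infty$, slowly enough that $m=o(E^\star)$ and $m=o(T)$. For the pulse input, Proposition 1 or 2 gives

$$d\|\Delta\|^2=O_P(d\psi(T/m)/m)=o_P(1).$$

This holds for every choice of parameters and disturbances along the sequence. The input is therefore eventually feasible, although its energy is $o(E^\star)$. This is a contradiction.

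**Part II: Lower bound for types II and III.** If this bound fails, there is a sequence with $T/d\to\infty$ and $m:=E^\star+1=o(d\psi(T/d))$. Eventually $T/m\ge\sqrt{T/d}$, so $\psi(T/m)\ge\frac12\psi(T/d)$ and $1/d=o(\psi(T/m)/m)$. Apply Proposition 3 to a member of $\Theta_0$ of the highest type. For any inputs of energy at most $m$, the probability of (3) tends to zero. This contradicts $m>E^\star$.

**Part III: The bound $E^\star\ge cd$.** This part holds for every type and every $T$. Suppose $d\to\infty$ and there are feasible inputs of energy $m=o(d)$. Fix $\theta\in\Theta_0$, which is nonzero by controllability. For $w\equiv0$ we have $\Delta(M+\lambda I)=-\lambda\theta$, so feasibility forces $m\to\infty$.

Now take independent standard Gaussian disturbances. The last $n_u$ columns of (5) and Lemma 3(a) give

$$\Big\|\sum_{k<T}w_ku_k^\top-\lambda B\Big\|\le O_P(m)\|\Delta\|.$$

On the event (3), the right side is $o_P(\sqrt m)$. One entry on the left is Gaussian with variance at least $m/n_u$. Hence the probability of (3) tends to zero, a contradiction. ∎

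### B. The best constant

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) For every $c>c_n$ there is $\rho_0$, depending on $c,\Theta_0,D,\delta$ and $\lambda/\sigma_w^2$, such that for $d\ge1$ and $T\ge\rho_0d$ an input is feasible if

$$M(\theta)\succeq c\,\sigma_w^2\log(T/d)\,D_{\rm des}\quad\text{for all }\theta\in\Theta_0.\tag{12}$$

(b) Let $n\ge2$, $\Theta_0=\{[0,I_n]\}$ and $D=I$. As $T/d\to\infty$ with $d\ge1$,

$$E^\star(T,d)=\Big(\frac n4\Big\lfloor\frac{n^2}4\Big\rfloor+o(1)\Big)\sigma_w^2\,d\log(T/d).$$

For this system, statement (a) fails for every $c<c_n$.

*Proof.* For (a), consider any sequence satisfying (12) with $T/d\to\infty$. Put $m=c\lambda_{\min}(D)\,d\log(T/d)$. Then $m\to\infty$ and $\log\rho\sim\log(T/d)$. Proposition 1 gives

$$\operatorname{tr}(\Delta D_{\rm des}\Delta^\top)\le\frac{\|\Delta M^{1/2}\|_F^2}{c\log(T/d)}\le\frac{c_n}c+o_P(1).$$

Since the sequence is arbitrary, (a) follows.

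For (b), apply a pulse of height $\sqrt m$ to channel $i$ at time $2i-2$, for $i=1,\dots,n$. This input has energy $nm$ and $M=mI$. With $m=cd\log(T/d)$, it satisfies (12). For $c>c_n$ it is eventually feasible by (a). For $0<c<c_n$, Proposition 4 eventually excludes every input of at most this energy. ∎

### C. Discussion

The condition in [1, Proposition 3] subtracts a matrix $\Gamma_w\succeq n\sigma_w^2I$ from the average excitation. For large $T$, its accuracy term dominates the regularization. A diagonal entry belonging to an input then forces the average energy bound of [1] to satisfy $\gamma_e^2\ge2n\sigma_w^2$. Theorem 1 reduces the resulting linear growth to at most logarithmic growth. In the same condition, the coefficient of $\sigma_w^2\log T\,D_{\rm des}$ is at least $2n^2(n+n_u)$. By Theorem 2, the infimum of the coefficients valid for all systems is $c_n\le n^2/16$.

Repeated eigenvalues are known to make least squares inconsistent in *explosive* systems when their geometric multiplicity exceeds one. This was found by Nielsen; see [12], [13]. The effect here occurs in stable systems and is governed by algebraic multiplicity, so a single Jordan block suffices. The general self-normalized bounds of [10] contain an iterated logarithm and the logarithm of a condition number. Theorem 1 identifies the stable open-loop systems in which losses of these two sizes reach the parameter error.

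Our lower bounds concern the estimator (2) applied to all $T$ samples. They do not hold for arbitrary estimators. For example, if one uses the pulse input and keeps only the first $n_u(n+1)$ samples, then $S=O_P(1)$ and Lemma 3(b) gives $\|\Delta\|^2=O_P(1/m)$. Long experiments are, however, unavoidable when the average input power $\gamma_e^2$ is small. Part III of the proof of Theorem 1 gives $T/d\ge c\sigma_w^2/\gamma_e^2$ for large $d$.

We have not made the thresholds $\rho_0$ explicit. For types I and II, the constants in our upper bounds depend on the separation of the eigenvalues.

## VII. Example

The system studied in [1] is

$$A=0.49\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad B=0.49\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

The prior ellipsoid used there contains $[A,B]$ and lies within Frobenius distance $0.034$ of it. We check Assumption 2 for this set.

For $|z|\ge1$ we have $\|(zI-A)^{-1}\|\le3/0.51<6$, so every member is stable. With $s=|z-0.49|$, the smallest squared singular value of $[A-zI,B]$ is

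$$s^2+0.49^2-0.49\sqrt2\,s\ge0.49^2/2>0.034^2.$$

Every member is therefore controllable by the Hautus test.

Since $A$ has a triple eigenvalue, the prior set has type III. For large $T/d$, its minimal energy is of order $\sigma_w^2d\log(T/d)$. At fixed accuracy, the design of [1] uses energy growing at least linearly in $T$, while the best open-loop design needs energy of order $\log T$. Condition (12) is sufficient for any $c>c_3=1/2$ once $T/d$ is large.

## VIII. Conclusion

For stable controllable systems under conditionally sub-Gaussian disturbances, we determined the order of the energy that regularized least squares needs in long open-loop experiments. The factorization of the characteristic polynomial decides whether the length costs a constant, an iterated logarithm or a logarithm. We also found the best coefficient of the logarithm over all systems of a given state dimension. The exact coefficient for a prescribed Jordan structure remains open.

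## Appendix I. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By splitting into real and imaginary parts and rescaling, we may assume that $h_k$ and $v$ are real and $\|v\|\le1$. Apply Lemma 1 for every $j\ge0$, with $\alpha=2^jm$ and failure probability $\beta/((j+1)(j+2))$. All these bounds hold together with probability at least $1-\beta$.

Choose the least $j$ with $2^jm\ge t$. Then $\alpha+t\le3(t+m)$, $\log(1+t/\alpha)\le\log2$ and $j\le1+\log_2(1+t/m)$. The claim follows. ∎

*Proof of Lemma 3.* Compactness and stability imply that $\sum_{l\ge0}\|A^l\|$ is bounded on $\Theta_0$. This gives the bounds on $\xi_k$, $N$ and $M$.

Write $Z=M^{1/2}Q$ with $Q$ deterministic and $\|Q\|\le1$. For a row $(q_k)$ of $Q$, orthogonality of martingale differences gives $\mathbb E\|\sum_kq_kw_k\|^2\le n$. Moreover,

$$\sum_kq_k\xi_k=\sum_{l\ge0}A^l\sum_{k>l}q_kw_{k-1-l}$$

has $L^2$ norm at most $\sqrt n\sum_l\|A^l\|$. Thus $WQ^\top$ and $\Xi Q^\top$ are $O_P(1)$, which proves (a).

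Under the hypotheses of (b), the same estimates give $M^{-1/2}\mathcal E_1M^{-1/2}=o_P(1)$ and $\mathcal E_2M^{-1/2}=O_P(1)$. The matrix $P=M^{1/2}(M+JNJ^\top)^{-1}M^{1/2}$ has norm at most one. Multiplying (5) on the right by $M^{-1/2}P$ yields

$$\Delta M^{1/2}\big(I+M^{-1/2}\mathcal E_1M^{-1/2}P\big)=\Lambda+\mathcal E_2M^{-1/2}P,$$

and (6) follows. ∎

## Appendix II. Proof of Proposition 1

Let $P=(J^\top M^{-1}J)^{1/2}$, $N'=PNP$ and $S'=SP$. Then $\|P\|^2\le1/m$, so the eigenvalues $\mu_1,\dots,\mu_n$ of $N'$ are $O_P(\rho)$. We have $M^{-1/2}J=UP$ with $U^\top U=I$, and hence $\Lambda=S'(I+N')^{-1}U^\top$.

Fix $\alpha\in(0,1)$. Apply Lemma 1 with $h_k=P\xi_k$ and $\omega_k=v^\top w_k$, for each $v$ in a finite $\alpha$-net of the unit sphere. This gives

$$\|S'(\alpha I+N')^{-1/2}\|^2\le(1-\alpha)^{-2}\Big[\sum_i\log(1+\mu_i/\alpha)+O_P(1)\Big].$$

Consequently,

$$\|\Lambda\|_F^2\le(1-\alpha)^{-2}\Big[\sum_i\log(1+\mu_i/\alpha)+O_P(1)\Big]\sum_i\frac{\alpha+\mu_i}{(1+\mu_i)^2}.$$

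Put $L=\log\rho$, and let $r$ be the number of eigenvalues with $\mu_i\le L$. The bracket is at most $(n-r)L+O_P(\log L)$. The last sum is at most $r(\frac14+\alpha)+n/L$. Since $r(n-r)\le4c_n$,

$$\|\Lambda\|_F^2\le\frac{1+4\alpha}{(1-\alpha)^2}c_nL+O_P(\log L).$$

As $\alpha$ is arbitrary, (6) proves the claim. ∎

## Appendix III. Proof of Proposition 2

**Part I: The modes are not collinear.** Write $A=P\operatorname{diag}(a_1,\dots,a_n)P^{-1}$, with unit eigenvectors chosen in conjugate pairs. By compactness, $\|P^{-1}\|$ and the inverse eigenvalue gaps are bounded on $\Theta_0$. Put

$$\zeta=P^{-1}\Xi,\qquad\omega_k=P^{-1}w_k,\qquad t_i=\sum_{k<T}|\zeta_{i,k}|^2.$$

Then $\zeta_{i,k+1}=a_i\zeta_{i,k}+\omega_{i,k}$ and $t_i=O_P(T)$.

For $b\in\mathbb C^n$, let $\chi_k=\sum_jb_j\zeta_{j,k}$. Let $\sum_{l<n}p_{il}z^l$ be the polynomial that equals one at $a_i$ and zero at the other eigenvalues. Iterating the recursion gives

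$$\sum_{l<n}p_{il}\chi_{k+l}=b_i\zeta_{i,k}+\sum_j\sum_{l=0}^{n-2}\beta_{ijl}\,b_j\,\omega_{j,k+l},$$

where $p_{il}$ and $\beta_{ijl}$ are bounded deterministic coefficients.

Multiply by $\overline{\zeta_{i,k}}$ and sum over $0\le k\le T-n$. The left side is $O(\|\chi\|\sqrt{t_i})$. The first term on the right gives $b_i(t_i-O_P(1))$, because only $n-1$ terms of $t_i$ are omitted. Since $\zeta_{i,k}$ is $\mathcal F_{k+l-1}$-measurable, Lemma 2 applies to each remaining sum. Adding $|b_i|m$ and dividing by $\sqrt{t_i+m}$, we obtain

$$|b_i|\sqrt{t_i+m}\le O(1)\|\chi\|+\|b\|\Big(\sqrt m+O_P(1)\sqrt{\ell(t_i/m)}\Big).\tag{13}$$

The random factor does not depend on $b$.

In case (b), $\ell(t_i/m)=O_P(\log\log\rho)=O_P(m)$. In case (a), either $n=1$ or the two modes are conjugate, so all $t_i$ equal a common value $t$. Then $\ell(t/m)=O((t+m)/m)$, and the last term of (13) is $o_P(1)\|b\|\sqrt{t+m}$. After squaring and summing over $i$, it can be absorbed into the left side. In both cases,

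$$\operatorname{diag}(t_i+m)\preceq O_P(1)\,(\zeta\zeta^{\mathsf H}+mI).\tag{14}$$

**Part II: The error.** We have $N=P\zeta\zeta^{\mathsf H}P^{\mathsf H}$ and $S=W\zeta^{\mathsf H}P^{\mathsf H}$. Inequality (14) and Lemma 2 give

$$\|S(N+mI)^{-1/2}\|_F^2\le O_P(1)\sum_i\frac{\|\sum_kw_k\overline{\zeta_{i,k}}\|^2}{t_i+m}=O_P\Big(\max_i\ell(t_i/m)\Big).$$

Since $M\succeq mI$ and $\|M\|=O(m)$, the identity

$$(M+JNJ^\top)^{-1}=(mI+JNJ^\top)^{-1}\big[I+(mI-M)(M+JNJ^\top)^{-1}\big]$$

shows that $\|\Lambda\|^2=O(m)\|S(N+mI)^{-1}\|^2$.

In case (b), we use $\|(N+mI)^{-1}\|\le1/m$ to get $\|\Lambda\|^2=O_P(\log\log\rho)$. In case (a), (14) gives $\|(N+mI)^{-1}\|=O_P(1/(t+m))$, so

$$\|\Lambda\|^2=O_P\Big(\frac{m\,\ell(t/m)}{t+m}\Big)=O_P(1).$$

Both claims now follow from (6). ∎

## Appendix IV. Proof of Lemma 4

Part (a) is Doob's inequality, since $\sum_{j\ge k_0}j^{-2}=O(1/k_0)$.

For (b) and (c), we use that distinct squarefree monomials in independent signs are orthonormal. Call a product of two signs at different times a *pair*. The product of two pairs is constant only if the pairs coincide. Otherwise it retains at least one sign from each pair. Hence, when the time lag within each pair is fixed, a given nonconstant monomial arises from only $O(1)$ choices of the two pairs. The variance of a sum of such products is therefore at most a constant times the sum of the squared coefficients.

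Below, $k_0\le j,j'<T$.

*Part (c).* Entry $(a,b)$ of $\Omega_l$ is

$$\sum_j\ \sum_{k\le j,\ k<T-l}\ \sum_{i=1}^q\frac1j(\eta_{j,a}\eta_{j-1,i})(\eta_{k+l,b}\eta_{k,i}).$$

A term is constant exactly when $l=1$, $k=j-1$ and $a=b$. These terms sum to $qL+O(1)$. The squared coefficients sum to at most $q\sum_j(j+1)/j^2=O(L)$, uniformly in $l$.

*Part (b).* We have $e_k=\sum_{j\ge k}j^{-1}H\eta_j(\eta_{j-1}^\top\eta_k)$. Let $\tilde e_k$ be the part of this sum with $j\ge k+2$. Then $\sum_k\|e_k-\tilde e_k\|^2=O(1)$, and

$$\sum_k\|\tilde e_k\|^2=\sum_{j,j'}\ \sum_{k\le\min(j,j')-2}\ \sum_{a\le r}\ \sum_{i,i'\le q}\frac{(\eta_{j,a}\eta_{j-1,i})(\eta_{j',a}\eta_{j'-1,i'})\,\eta_{k,i}\eta_{k,i'}}{jj'}.$$

For $i=i'$, summing over $k$ gives the coefficient $(\min(j,j')-1)/(jj')$. The constant terms are those with $j=j'$, and they sum to $rqL+O(1)$. The other terms have variance $O(\sum_{j,j'}\max(j,j')^{-2})=O(L)$.

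For $i\ne i'$, the two pairs never coincide, and $k$ is determined as the earliest time in the monomial. These terms have mean zero and variance $O(\sum_{j,j'}\min(j,j')/(jj')^2)=O(1)$.

Thus $\sum_k\|\tilde e_k\|^2=rqL+O_P(\sqrt L)$. The Cauchy–Schwarz inequality gives the same estimate for $e_k$. ∎

## Appendix V. Proof of Proposition 3

**Part I: Reduction.** In both constructions, the signs are scalar, $\|\Psi\|\le1/2$, and the block $A_1$ in (7) has an irreducible characteristic polynomial. Fix a unit vector $f$. Irreducibility makes $(A_1,f)$ controllable, so

$$\Gamma=\sum_{l\ge0}A_1^lff^\top(A_1^\top)^l\succ0.$$

Let $y^0_{k+1}=A_1y^0_k+f\eta_k$ with $y_0^0=0$. This process is bounded. It differs from its stationary version by a geometrically decaying term, so the ergodic theorem gives $t^{-1}\sum_{k<t}y_k^0y_k^{0\top}\to\Gamma$ almost surely.

The first block of $\Psi^\dagger W$ will be $f\eta$, where $\eta$ is the row of signs actually applied. We will show that, for some fixed $c>0$,

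$$G=O_P(1),\qquad R=O_P(\sqrt m),\qquad \mathbb P\big[\|R\eta^\top\|\ge c\sqrt{m\psi(\rho)}\big]\to1.\tag{15}$$

To see that this suffices, multiply (5) on the right by $JF$. Equation (9) and Lemma 3(a) give

$$\|R\eta^\top\|\le\|\Psi^\dagger\|\,\|SF\|\le O_P(m)\|\Delta\|+O_P(\sqrt m).$$

Since $\psi(\rho)\to\infty$, the proposition follows.

**Part II: Type III.** The square of an irreducible real polynomial divides the characteristic polynomial of $A$. An ordered real Schur form gives (7) with both diagonal blocks having this irreducible characteristic polynomial. The blocks are then similar, so we may take $A_2=A_1$.

Use (10) with $q=r=1$ and

$$k_0=\lceil\sqrt{Tm}\,\rceil,\qquad L=\log(T/k_0)\sim\tfrac12\log\rho,\qquad\epsilon=\sqrt{m/L}.$$

Set

$$w_k=\Psi\begin{bmatrix}f\\\epsilon C_kf\end{bmatrix}\eta_k$$

if $|\epsilon C_k|\le1$, and $w_k=0$ otherwise. By Lemma 4(a), $\bar c=\max_{k\le T}|\epsilon C_k|$ satisfies

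$$\mathbb E\bar c^2=O(\sqrt{m/T}).\tag{16}$$

The probability that the cutoff is ever used tends to zero. We may therefore analyze the process without the cutoff.

Write $Y=Y^0+Y^1$, where $Y^1$ is the response to the coupling $A_{12}v_k$. Stability gives $\|v_k\|+\|y_k^1\|=O(\bar c)$. Hence $YY^\top/T\to\Gamma$ in probability and $G=O_P(\bar c)$. Also $Y\eta^\top=O_P(\sqrt T)$, because it is a martingale whose increments have bounded second moments. The projector $\Pi=Y^\top(YY^\top)^{-1}Y$ therefore satisfies $\Pi\eta^\top=O_P(1)$.

Consider

$$\tilde R=V-\epsilon C_TY=(V-\epsilon C_TY^0)-\epsilon C_TY^1.$$

Column $k$ of the first term is $\epsilon\sum_{l=1}^kA_1^{l-1}fe_{k-l}$. By stability and Lemma 4(b), this term has norm $O_P(\sqrt m)$. By Lemma 4(c), its product with $\eta^\top$ is

$$\epsilon\sum_{l\ge1}A_1^{l-1}f\,\Omega_l=\sqrt{mL}\,f+O_P(\sqrt m).$$

The second term has norm $O(\bar c^2\sqrt T)=O_P(\sqrt m)$ by (16). Since $y_k^1$ is $\mathcal F_{k-1}$-measurable, $\mathbb E\|Y^1\eta^\top\|^2=O(T\,\mathbb E\bar c^2)$. Thus

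$$\epsilon C_TY^1\eta^\top=O_P(\sqrt T\,\mathbb E\bar c^2)=O_P(\sqrt m).$$

Finally, $R=\tilde R(I-\Pi)$. It follows that $R=O_P(\sqrt m)$ and $R\eta^\top=\sqrt{mL}\,f+O_P(\sqrt m)$, which proves (15).

**Part III: Type II.** A real Schur form gives (7) with a nonempty second block. Fix a unit vector $g$ for that block and put

$$\Gamma'=\sum_{l\ge0}A_2^lgf^\top(A_1^\top)^l.$$

This matrix is nonzero, since $\Gamma'-A_2\Gamma'A_1^\top=gf^\top$. Choose a unit vector $p$ with $h^\top:=p^\top\Gamma'\Gamma^{-1}\ne0$, and define $\gamma_t=\sum_{k<t}y_k^0\eta_k$.

*Finding a large fluctuation.* By the martingale central limit theorem, $h^\top\gamma_b/\sqrt b$ converges in law to $\mathcal N(0,h^\top\Gamma h)$. By stability, $\gamma_{t+b}-\gamma_t$ differs by a bounded amount from a copy of $\gamma_b$ independent of $\mathcal F_{t-1}$. Hence there is $c_0>0$ such that, for all $t$ and all sufficiently large $b$,

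$$\mathbb P\big[h^\top(\gamma_{t+b}-\gamma_t)\ge3c_0\sqrt b\mid\mathcal F_{t-1}\big]\ge\tfrac13.\tag{17}$$

Let $K=\lfloor\frac14\log\log\rho\rfloor$ and $\tau_j=2^jK\lceil\sqrt{Tm}\,\rceil$. Let $j_*$ be the largest index with $2\tau_j\le T$, so that $j_*$ is of order $\log\rho$. Define $\tau$ as the first $\tau_j$, $0\le j\le j_*$, such that

$$|h^\top\gamma_{\tau_j}|\ge c_0\sqrt{K\tau_j}.\tag{18}$$

If there is none, set $\tau=\tau_{j_*}$.

Split $[\tau_{j-1},\tau_j)$ into $K$ equal blocks. With conditional probability at least $3^{-K}$, the event in (17) occurs in all of them. The total increment is then at least $3c_0\sqrt{K\tau_{j-1}}$. Since $1+\sqrt2<3$, this forces (18) at one of the two endpoints. Thus (18) holds at $\tau$ with probability at least $1-\exp(-j_*3^{-K})$, which tends to one.

Azuma's inequality and a union bound over the $j_*+1$ possible values of $\tau$ also give $\gamma_\tau=O_P(\sqrt{K\tau})$.

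*Tilting the direction.* Put $\epsilon=\sqrt{m/\tau}\le\rho^{-1/4}$ and

$$w_k=\Psi\begin{bmatrix}f\\\mathbf 1_{\{k\ge\tau\}}\,\epsilon g\end{bmatrix}\eta_k\quad(k<2\tau),\qquad w_k=0\quad(k\ge2\tau).$$

The coefficient of $\eta_k$ is $\mathcal F_{k-1}$-measurable, so this disturbance is admissible. The row $\eta$ of applied signs is zero from time $2\tau$ on.

Up to time $\tau$, we have $v_k=0$ and $y_k=y_k^0$. Between $\tau$ and $2\tau$, we have $\|v_k\|+\|y_k-y_k^0\|=O(\epsilon)$. Afterwards, $y_k$ and $v_k/\epsilon$ decay geometrically from bounded values. In particular, $\|R\|\le\|V\|=O(\sqrt m)$.

Given the signs before $\tau$, the later signs are again independent and uniform. We use the almost sure convergence from Part I on $[0,\tau)$ and the ergodic theorem conditionally on $[\tau,2\tau)$. This gives

$$YY^\top=2\tau(\Gamma+o_P(1)),\qquad VY^\top=\epsilon\tau(\Gamma'+o_P(1)).$$

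Hence $G=\frac\epsilon2(\Gamma'\Gamma^{-1}+o_P(1))$. Conditional second moments give $V\eta^\top=O_P(\sqrt m)$ and $Y\eta^\top=\gamma_\tau+O_P(\sqrt\tau)$. Therefore

$$p^\top R\eta^\top=p^\top V\eta^\top-p^\top GY\eta^\top=-\tfrac\epsilon2h^\top\gamma_\tau+o_P(\sqrt{mK}).$$

By (18), its modulus is at least $\frac{c_0}4\sqrt{mK}$ with probability tending to one. This proves (15). ∎

## Appendix VI. Proof of Proposition 4

Suppose that, along a sequence with $T/d\to\infty$, there are feasible inputs of energy at most $nm$, where $m=cd\log(T/d)$. Put $r=\lfloor n/2\rfloor$ and $q=n-r$, so that $c_n=qr/4$. Fix $\kappa\in(0,1)$ with $c<\kappa^2c_n$.

**Part I: Weakly excited directions.** Pass to a subsequence along which $M/m\to\bar M$, and partition $\bar M$ into state and input blocks. The noise-free state at time $k$ is $u_{k-1}$, so $\operatorname{tr}\bar M_{xx}\le n$. Define

$$\bar J=\begin{bmatrix}I\\-\bar M_{uu}^\dagger\bar M_{ux}\end{bmatrix},\qquad\Sigma=\bar M_{xx}-\bar M_{xu}\bar M_{uu}^\dagger\bar M_{ux}.$$

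Since $\bar M\succeq0$, we have $\bar M\bar J=J\Sigma$ and $0\preceq\Sigma\preceq\bar M_{xx}$.

Let $\Psi=[\Psi_1,\Psi_2]$ be orthogonal, where the columns of $\Psi_2$ are eigenvectors for the $r$ smallest eigenvalues of $\Sigma$. Then $\Sigma\Psi_2=\Psi_2\Sigma_2$ with $\Sigma_2\succeq0$ and $\operatorname{tr}\Sigma_2\le r$.

**Part II: The disturbance.** Use (10) with $k_0=\lceil m\rceil$, so that $L\sim\log(T/d)$. Put $\epsilon=\sqrt{m/(qL)}$ and

$$w_k=\Psi\begin{bmatrix}\kappa I_q\\\epsilon C_k\end{bmatrix}\eta_k$$

if $\kappa^2+\|\epsilon C_k\|^2\le1$, and $w_k=0$ otherwise. By Lemma 4(a), $\mathbb E\max_k\|\epsilon C_k\|^2=O(1/L)$. We may again ignore the cutoff.

Since $A=0$, we have $y_{k+1}=\kappa\eta_k$ and $v_{k+1}=\epsilon C_k\eta_k$. Write $\eta=[\eta_0,\dots,\eta_{T-1}]$ and $\Pi=Y^\top(YY^\top)^{-1}Y$. Then $YY^\top/T\to\kappa^2I$ and $Y\eta^\top=O_P(\sqrt T)$. Hence $G=o_P(1)$ and $\Pi\eta^\top=O_P(1)$.

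The matrix $\tilde R=V-\kappa^{-1}\epsilon C_TY$ has columns $0,\epsilon e_0,\dots,\epsilon e_{T-2}$, and $R=\tilde R(I-\Pi)$. Lemma 4 gives

$$\|R\|_F^2\le(r+o_P(1))m,\qquad R\eta^\top=\sqrt{mqL}\,H+O_P(\sqrt m).\tag{19}$$

**Part III: The error.** Multiply (5) on the right by $\bar JF$. We have $J^\top\bar J=I$ and $F=\Psi_2+o_P(1)$. Equation (9) and Lemma 3(a) yield

$$m\Delta\big(J\Psi_2P+o_P(1)\big)=WR^\top+O_P(\sqrt m),\qquad P=\Sigma_2+RR^\top/m.\tag{20}$$

Here $P\succeq0$ and $\operatorname{tr}P\le2r+o_P(1)$.

Define the $r\times r$ matrix $X=\sqrt d\,H\Psi_1^\top\Delta J\Psi_2$. On the event (3), we have $\|X\|_F\le\sqrt d\,\|\Delta\|_F\le1$. Multiply (20) on the left by $(\sqrt d/m)H\Psi_1^\top$. Using $\Psi_1^\top W=\kappa\eta$, (19) and $d/m\to0$, we obtain on this event

$$XP=\kappa\sqrt{q/c}\;I_r+o_P(1).$$

The arithmetic–geometric mean inequality gives $|\det X|^{1/r}\le r^{-1/2}$ and $(\det P)^{1/r}\le2+o_P(1)$. The event (3) therefore implies

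$$\kappa\sqrt{q/c}\le2/\sqrt r+o_P(1).$$

Since $c<\kappa^2qr/4$, its probability tends to zero. This contradicts feasibility. ∎
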